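# The Limits of Minimal Consistent Update Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Action models describe how communication changes the beliefs of agents. Schlögl, Kuznets, and Cignarale synthesize action models that achieve a goal formula with minimal side effects. Their goals contain neither negations nor disjunctions of belief operators, and they propose adding both. We determine how far this can go on finite KD45 models with at least two agents, when an update counts as minimal if its set of new positive beliefs is minimal under inclusion. We prove three results. (I) A goal admits one finite multi-pointed action model that achieves it consistently and minimally, wherever it is achievable, if and only if it satisfies a condition that we call *resolving ties*. Doubly exponential size then suffices. (II) For every other goal, minimality merely up to modal depth $k$ requires size at least a tower of exponentials of height $k-O(1)$. This is tight over finitely many atoms. One such goal is $B_a\neg B_b\neg p\lor B_a\neg B_bp$. (III) With an unbounded supply of atoms, deciding which case holds is coNEXPTIME-complete.

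## 1 Introduction

*Dynamic epistemic logic* represents communication by *action models* [2], which transform Kripke models. The *update synthesis* task starts from a goal formula $\varphi$ and asks for a single update that makes $\varphi$ true in every model where some update can. Hales [11] showed that such an update always exists. It may, however, tell the agents much more than $\varphi$ requires.

Schlögl, Kuznets, and Cignarale [15] ask that the update also be private, preserve consistency, and change beliefs minimally. They treat *deterministic belief increase* (DBI) goals,
$$\varphi::=B_i\xi\mid B_i(\xi\land\varphi)\mid(\varphi\land\varphi)\mid B_i\varphi\qquad(\xi\text{ propositional}),$$
and leave open negated belief operators, disjunctions of belief operators, and their interaction.

We find the exact boundary of this program in the following setting. There are at least two agents, and models are finite and KD45. Change is measured by the new *positive* beliefs, which include all DBI formulas and which no later action model can undo. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. A goal of length $n$ and modal depth $d\ge1$ falls into one of two cases.

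- If it *resolves ties* (Definition 7), then one privatized action model achieves it minimally wherever it is consistently achievable. This action model has at most $n2^n+1$ events and size $2^{2^{O(n)}}$ (Theorem 15).
- Otherwise no finite action model does so. Minimality just for beliefs of depth at most $k$, where $k\ge d+2$, requires size $\mathrm{tow}(k-d-2)-O(n^2)$ (Theorem 19). Over finitely many atoms, a tower of height $k$ plus a constant suffices (Theorem 20).

Adding only negations, or only disjunctions, to DBI goals in normal form keeps them in the first case. Adding both reaches the second case already with one atom and modal depth two. The lower bound does not assume privatization. It needs only a weak consequence of minimality: an update should create no positive belief when none is needed.

*Related work.* Synthesis without a minimality guarantee is known for action models over K [11], over K45 and S5 [9], and for arrow updates [8]. It rests on the correspondence between updates and refinements [5, 7]; refinements of KD45 models are studied in [12]. Measuring change in the simulation order goes back to Gorogiannis and Ryan [10], and it also underlies optimal repairs in description logic [1]. Those works look for an optimal change of a given structure, whereas we need one action model that is optimal on all structures. To our knowledge, [15] is the only earlier result of this kind. Recent work on revision [16] and contraction [3] concerns giving up beliefs, which we do not address.

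Our canonical action model combines the layered shape of [15] with the familiar method of copying each world once per type, used for instance in [1]. The hardness proof uses tree formulas in the style of Ladner [13] and the idea, found in [6], of comparing two leaves by means of a refinement.

*Paper organization.* Section 2 gives a motivating example and defines minimality and ties. Section 3 constructs minimal synthesizers. Section 4 proves the lower bound and determines the complexity of the criterion. Section 5 concludes.

## 2 Formal Preliminaries and Motivation

Fix a finite set $\mathcal A$ of agents containing $a\neq b$, and a countable set $\mathit{Prop}$ of atoms containing $p$. Hidden constants may depend on $\mathcal A$. Formulas are built from atoms with $\neg$, $\land$, and $B_j$ for $j\in\mathcal A$, and $\widehat B_j:=\neg B_j\neg$. As in [15], the *target agents* $\mathsf{ta}(\theta)$ are those whose operators occur in $\theta$ outside the scope of every other operator. Throughout, the goal $\varphi$ has length $n$ and modal depth $d\ge1$.

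**Example 1 (Astrid and Bjorn).** Astrid considers three scenarios, which differ only in what Bjorn believes about $p$ and $q$. In $x$ he believes $p\land q$. In $y$ he believes $\neg p\land\neg q$. In $z$ he believes $\neg q$ and is undecided about $p$. We want Astrid to rule out one of his two possible verdicts on $p$:
$$\gamma:=B_a\neg B_b\neg p\ \lor\ B_a\neg B_bp .$$
She can discard $x$ or $y$. Discarding $y$ is harmless, since every world that Bjorn considers in $y$ he also considers in $z$. Discarding $x$ gives her the unrelated belief $B_aB_b\neg q$. If Bjorn believed $q$ in $y$ instead of in $x$, the right choice would be the opposite one. So the choice depends on $q$, which $\gamma$ does not mention. We will see that arbitrarily deep beliefs about $p$ can play the role of $q$.

**Definition 2 (Models and updates).** Kripke models $M=\langle S,R,V\rangle$ are finite and pointed. A model is *consistent* if every $R_j$ is serial, transitive, and Euclidean.

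An *action model* $\langle E,Q,\mathsf{pre}\rangle$ has finitely many events, some of them *designated*. Its *size* is the number of events plus the number of distinct subformulas of its preconditions. An event $e$ is *executable* in $M$ if $\mathsf{pre}(e)$ holds at the point $w$ of $M$.

In that case $M_e$ denotes the *pointed update* [15]. Take the pairs $(v,f)$ with $M,v\vDash\mathsf{pre}(f)$, give each the valuation of $v$, and let $(v,f)R_j(v',f')$ iff $vR_jv'$ and $fQ_jf'$. Then keep the part reachable from the point $(w,e)$.

We use the standard reduction [2]. Let $\theta\mapsto\theta^e$ fix atoms, commute with Boolean connectives, and satisfy
$$(B_j\theta)^e=\bigwedge_{f\in Q_j(e)}B_j\bigl(\mathsf{pre}(f)\to\theta^f\bigr).$$
For executable $e$, we have $M_e\vDash\theta$ iff $M\vDash\theta^e$.

**Definition 3 (Positive beliefs).** *Positive* formulas are built from literals with $\land$, $\lor$, and the $B_j$. For $k\le\infty$, write $N\preceq_kM$ if every positive formula of depth at most $k$ that is true in $M$ is true in $N$. Write $\preceq$ for $\preceq_\infty$.

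These relations have a standard description by simulations. Worlds $x,v$ satisfy $x\preceq_0v$ iff they agree on atoms. They satisfy $x\preceq_{k+1}v$ iff they agree on atoms and, for all $j$, every $j$-successor of $x$ is $\preceq_k$ some $j$-successor of $v$. Moreover, $N\preceq M$ iff $N$ is bisimilar to the result of some action model on $M$ [5, 7].

**Definition 4 (Minimal synthesis).** A *solution* for $\varphi$ in a consistent model $M$ is a consistent model $N\preceq M$ with $N\vDash\varphi$. It is *$k$-minimal* if every solution $N'$ with $N\preceq_kN'$ satisfies $N'\preceq_kN$.

A *synthesizer* for $\varphi$ is an action model such that, for every consistent $M$:

- every *result* $M_e$, with $e$ designated and executable, is a solution;
- if there is a solution, then there is a result.

A synthesizer is *$k$-minimal* if all its results are, and *minimal* if it is $\infty$-minimal. It is *$k$-cautious* if, whenever $M$ has a solution $N$ with $M\preceq N$, every result satisfies $M\preceq_kM_e$.

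Thus a solution fails to be minimal exactly when it arises from another solution by a further, irreversible update. Every $k$-minimal synthesizer is $k$-cautious, because $M_e\preceq M\preceq N$ then forces $N\preceq_kM_e$. Likewise, a minimal synthesizer is $k$-cautious for all $k$.

The action model $\mathcal U_\varphi$ of [15] is minimal in this sense whenever its result is consistent. Indeed, in $\mathcal U_\varphi$ each agent sequence $j_1\dots j_l$ leads to a unique event. The precondition $\xi$ of that event is propositional, and $\varphi$ entails $B_{j_1}\cdots B_{j_l}\xi$ on consistent models. Hence a simulation of any solution by $M$ is also a simulation by the updated model, once each world is paired with that event.

An agent sequence is *alternating* if no agent occurs twice in a row.

**Definition 5 (Belief trees).** A *belief tree of height $h$* is a finite rooted tree with valuations on nodes and agents on edges, such that:

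- the agent sequence leading to each node is alternating and has length at most $h$;
- a node with sequence $s$, where $|s|<h$, has a $j$-child whenever $sj$ is alternating.

We view it as a consistent model, pointed at the root. Add a world $*$ with no true atoms and with $R_j(*)=\{*\}$. If $x$ is a $j$-child, then $R_j(x)$ is the set of $j$-children of its parent. Otherwise $R_j(x)$ is the set of $j$-children of $x$, or $\{*\}$ if $x$ is a leaf.

A *homomorphism* between trees of equal height preserves the root, the valuations, and the labeled edges. We write $T\to T'$ if there is one. A tree $W$ is a *retract* of $P$ if there are homomorphisms $\iota:W\to P$ and $g:P\to W$ with $g\iota=\mathrm{id}$. If the roots of $T$ and $T'$ agree on atoms, $T\sqcup T'$ is their disjoint union with the roots identified.

For consistent $M$, let $\mathrm{tr}_hM$ be the belief tree of alternating walks of length at most $h$ from the point. A belief tree $T$ of height $h$ satisfies $\mathrm{tr}_hT=T$. If $M_e$ is consistent, forgetting events gives a homomorphism $\mathrm{pr}:\mathrm{tr}_hM_e\to\mathrm{tr}_hM$.

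**Lemma 6 (Trees).** *Let $M,N$ be consistent, and let $T,T'$ be belief trees of equal positive height.*

1. *$M$ and $\mathrm{tr}_hM$ agree on formulas of depth at most $h$.*
2. *If $T\to T'$, then $T\preceq T'$.*
3. *$N\preceq_hM$ iff $\mathrm{tr}_hN\to\mathrm{tr}_hM$.*
4. *If $j\notin\mathsf{ta}(\theta)$ and $T\sqcup T'$ is defined, then it satisfies $B_j\theta$ iff both $T$ and $T'$ do.*

*Proof.* (1) By induction on formulas, a walk of length $l$ agrees with its last world up to depth $h-l$. When the walk ends in a $j$-step and the operator is $B_j$, use that $vR_ju$ implies $R_j(u)=R_j(v)$.

(2) A homomorphism, extended by $*\mapsto*$, preserves valuations and every $R_j$.

(3) The direction from right to left follows from (1) and (2). Conversely, choose images from the root downwards so that last worlds at depth $l$ are related by $\preceq_{h-l}$.

(4) The truth of $\theta$ at a $j$-child depends only on the subtree at that child. ∎

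**Definition 7 (Ties).** A *tie* for $\varphi$ is a pair of belief trees $T,T'$ of height $d$ that both satisfy $\varphi$, with $T\to T'\to T$. It is *resolved* if $T\sqcup T'$ is a retract of a belief tree satisfying $\varphi$. The goal $\varphi$ *resolves ties* if all its ties are resolved.

Informally, a tie consists of two equally informative ways of meeting the goal. It is resolved if the goal can be met while keeping both, after adding pruned copies of existing branches.

**Example 8 (An unresolved tie).** Let the root of $T$ have $a$-children $x,z$, and let the root of $T'$ have $a$-children $y,z'$. The node $x$ has one $b$-child, where $p$ holds. The node $y$ has one $b$-child, where $p$ fails. Each of $z,z'$ has one $b$-child of each kind. All other required children are unique, and no atom holds anywhere else.

Both trees satisfy $\gamma$. The maps $x,z\mapsto z'$ and $y,z'\mapsto z$ extend to homomorphisms, so this is a tie. Suppose $T\sqcup T'$ is a retract of $P$. The $b$-children of $\iota(x)$ map to the $b$-child of $x$, so $\iota(x)\vDash B_bp$. Similarly, $\iota(y)\vDash B_b\neg p$. Thus $P\nvDash\gamma$, and $\gamma$ does not resolve ties.

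## 3 Minimal Update Synthesis: Goals That Resolve Ties

We first build an action model whose results dominate all solutions. We then show how to choose among these results.

**Definition 9 (Addresses).** Let $s\cdot j$ be $s$ if the sequence $s$ ends in $j$, and $sj$ otherwise. Consider an occurrence of $B_j\psi$ in $\varphi$ within the scope of exactly $B_{i_1},\dots,B_{i_l}$, outermost first. Its *address* is $\varepsilon\cdot i_1\cdots i_l\cdot j$. The empty sequence $\varepsilon$ is also an address.

Let $\Phi_s$ be the set of formulas $B_j\psi$ with an occurrence at address $s$. Let $\Delta_s$ consist of the atoms of $\varphi$ and the members of all $\Phi_{s\cdot j}$. Let $J(s)=\{j: sj\text{ is an address}\}$.

There are at most $n$ addresses, and they are closed under prefixes. For DBI goals in normal form, they form the modal syntactic tree of [15]. If $B_j\psi\in\Phi_s$, then $\psi$ is a Boolean combination of members of $\Delta_s$. Likewise, $\varphi$ is a Boolean combination of members of $\Delta_\varepsilon$. For $\tau\subseteq\Delta_s$, write $\tau\vdash\psi$ if this combination is true when exactly the members of $\tau$ are.

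**Definition 10 (Canonical action model).** The events of $\mathcal C_\varphi$ are a *sink* $-1$ and all pairs $(s,\tau)$, with $s$ an address and $\tau\subseteq\Delta_s$, such that:

- $\tau\vdash\psi$ for every $B_j\psi\in\tau\cap\Phi_s$;
- $\tau\vdash\varphi$ if $s=\varepsilon$.

The events with $s=\varepsilon$ are designated and are called *roots*. The sink has precondition $\top$ and is its own only successor.

Let $e=(s,\tau)$. If $s\cdot j$ is an address, $Q_j(e)$ consists of the events $(s\cdot j,\rho)$ such that $\rho$ and $\tau$ agree on $\Phi_{s\cdot j}$. Otherwise $Q_j(e)=\{-1\}$. Preconditions are defined from longer to shorter addresses:
$$\mathsf{pre}(e)=\mathsf{lit}(\tau)\land\bigwedge_{j\in J(s)}\ \bigwedge_{\psi\in X_j(e)}\widehat B_j\bigvee\{\mathsf{pre}(sj,\rho):(sj,\rho)\in Q_j(e),\ \rho\nvdash\psi\}.$$
Here $\mathsf{lit}(\tau)$ says that an atom of $\varphi$ is true iff it is in $\tau$, and $X_j(e)=\{\bot\}\cup\{\psi:B_j\psi\in\Phi_{sj}\setminus\tau\}$.

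This action model is *privatized* along the addresses. From a root, an alternating sequence $s$ leads only to events with address $s$, or only to the sink if $s$ is not an address. In particular, the beliefs of agents outside $\mathsf{ta}(\varphi)$ do not change. In the rest of this section, $M$ is consistent and events belong to $\mathcal C_\varphi$.

**Lemma 11 (Success).** *If a root $e$ is executable in $M$, then $M_e$ is a solution.*

*Proof.* If $f'\in Q_j(f)$, then $Q_j(f')=Q_j(f)$. So $M_e$ is transitive and Euclidean. We claim that every world $(v,(s,\tau))$ of $M_e$ has successors for all agents, and that it satisfies $\theta\in\Delta_s$ iff $\theta\in\tau$. The second part is proved by induction on $\theta$, with atoms handled by $\mathsf{lit}(\tau)$.

Fix an agent $j$. If $s\cdot j$ is not an address, the successors are the pairs $(u,-1)$ with $vR_ju$, and $\Delta_s$ has no $B_j$-formula. If $s=s'j$, the world is reached by $j$-arrows from a world with address $s'$. The two have the same $j$-successors, and their events agree on $\Phi_s$. So it suffices to treat $j\in J(s)$.

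The conjunct for $\psi=\bot$ supplies a $j$-successor. Let $B_j\psi\in\Phi_{sj}$. By induction, a successor with event $(sj,\rho)$ satisfies $\psi$ iff $\rho\vdash\psi$. If $B_j\psi\in\tau$, then every such $\rho$ contains $B_j\psi$, so $\rho\vdash\psi$. Otherwise the precondition supplies a successor with $\rho\nvdash\psi$.

This proves the claim. Sink worlds have successors because $M$ is serial. At the point, the claim gives $\varphi$. ∎

**Lemma 12 (Lifting).** *Let $P\vDash\varphi$ be a belief tree of height $h\ge d$, and let $g:P\to\mathrm{tr}_hM$ be a homomorphism. Then the root $e=(\varepsilon,\{\theta\in\Delta_\varepsilon:P\vDash\theta\})$ is executable, and $g=\mathrm{pr}\circ\tilde g$ for a homomorphism $\tilde g:P\to\mathrm{tr}_hM_e$.*

*Consequently, every solution $N$ satisfies $N\preceq M_e$ for some executable root $e$.*

*Proof.* For a node $x$ with sequence $s$, let $e_x=(s,\{\theta\in\Delta_s:P,x\vDash\theta\})$ if $s$ is an address, and $e_x=-1$ otherwise. This is an event because every $j$-child is its own $j$-successor. A $j$-child $y$ of $x$ agrees with $x$ on $B_j$-formulas, so $e_y\in Q_j(e_x)$.

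By induction from the leaves, the last world of $g(x)$ satisfies $\mathsf{pre}(e_x)$. Indeed, every $\psi\in X_j(e_x)$ fails at some $j$-child $y$, and $g(y)$ witnesses the corresponding conjunct. Pairing the worlds of $g(x)$ with the events along the branch to $x$ defines $\tilde g(x)$.

For the last statement, take $P=\mathrm{tr}_hN$ for each $h\ge d$ and apply Lemma 6. The root $e$ does not depend on $h$. ∎

So $\mathcal C_\varphi$ is a synthesizer. To compare its results, write $e\sqsubseteq e'$ for executable roots if some homomorphism $\mathrm{tr}_dM_e\to\mathrm{tr}_dM_{e'}$ commutes with the projections to $\mathrm{tr}_dM$. This is a preorder. For events $e,e'$ with the same address $s$, define
$$\mathsf{inc}(e,e')=\bigwedge_{j\in J(s)}B_j\bigwedge_{f\in Q_j(e)}\Bigl(\mathsf{pre}(f)\to\bigvee_{f'\in Q_j(e')}\bigl(\mathsf{pre}(f')\land\mathsf{inc}(f,f')\bigr)\Bigr),$$
$$\mathsf{sec}(e)=\mathsf{pre}(e)\land\bigwedge_{j\in J(s)}B_j\bigvee_{f\in Q_j(e)}\mathsf{sec}(f),\qquad\qquad\pi=\bigvee_{e\text{ a root}}\mathsf{sec}(e).$$
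These formulas have $2^{O(n)}$ distinct subformulas and can be built in time $2^{O(n)}$.

**Lemma 13 (Tests).**

1. *For executable roots, $e\sqsubseteq e'$ iff $M\vDash\mathsf{inc}(e,e')$. In that case $M_e\preceq M_{e'}$.*
2. *A belief tree $W$ of height $d$ is a retract of a belief tree satisfying $\varphi$ iff $W\vDash\pi$.*

*Proof.* (1) Let $h\ge d$. A homomorphism $\mathrm{tr}_hM_e\to\mathrm{tr}_hM_{e'}$ commuting with the projections answers each step to a pair $(u,f)$ by a step to a pair $(u,f')$. Outside the addresses, $f=f'=-1$ is always a valid answer. At addresses, $\mathsf{inc}$ states recursively that answers exist. So $\mathsf{inc}(e,e')$ expresses the existence of such a homomorphism for each $h\ge d$. Now apply Lemma 6(3).

(2) Unfolding the definition, $W\vDash\mathsf{sec}(e)$ iff the nodes $x$ can be labeled by events $e_x$ so that the root gets $e$, each $\mathsf{pre}(e_x)$ holds at $x$, and $j$-edges go to $Q_j$-arrows. Such a labeling is the same as a homomorphism $\iota:W\to\mathrm{tr}_dW_e$ with $\mathrm{pr}\circ\iota=\mathrm{id}$. If one exists, $W$ is a retract of $\mathrm{tr}_dW_e$, which satisfies $\varphi$ by Lemma 11.

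Conversely, let $P\vDash\varphi$, and let $\iota:W\to P$ and $g:P\to W$ satisfy $g\iota=\mathrm{id}$. Lift $g$ by Lemma 12. Then $\mathrm{pr}\circ\tilde g\iota=\mathrm{id}$, which gives a labeling. ∎

Comparing results directly under $\preceq_d$ involves non-elementarily many formulas. The next lemma provides a cheaper substitute. Let $\Sigma$ be the set of subformulas of $\varphi$ and $\pi$, and let $K=|\Sigma|=2^{O(n)}$.

**Lemma 14 (Rank).** *There is a function $r$ from belief trees of height $d$ to natural numbers below $2^{O(Kd)}$ such that:*

1. *if $T_1\to T_2$, then $r(T_1)\le r(T_2)$;*
2. *if $T_1\to T_2$ and $r(T_1)=r(T_2)$, then there are belief trees $T_1'\to T_2'\to T_1'$ such that the root of each $T_i'$ agrees on $\Sigma$ with that of $T_i$;*
3. *the conditions $r\ge m$ are defined by formulas $\mathsf{rk}_m$ of depth at most $d$, with $2^{O(K^2)}$ distinct subformulas in total.*

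*Proof.* We erase all atoms that do not occur in $\varphi$. An *$s$-tree* is the subtree of a belief tree of height $d$ at a node with sequence $s$. Its *$j$-subtrees* are those at the $j$-children of its root. Its *profile* is the set of atoms and of formulas $B_j\theta\in\Sigma$, with $sj$ alternating, that hold at its root. The profile depends only on the $s$-tree.

For a non-leaf, the profile is determined by the atoms at the root and, for each $j$, the set $Y_j$ of profiles of $j$-subtrees. Indeed, by induction on $\theta\in\Sigma$, the truth of $\theta$ at a $j$-child depends only on the profile of that child and on $Y_j$. At most $K+1$ members of $Y_j$ are needed to retain the profile: an arbitrary one, and a witness for each false $B_j\theta$.

Say that a tree *admits* a profile $\sigma$ if some tree with the same sequence and with profile $\sigma$ maps into it. Put $r=0$ on leaves. Otherwise put $r(T)=\sum_{j,\sigma}r_{j,\sigma}(T)$, where
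$$r_{j,\sigma}(T)=\max\{1+r(C): C\text{ is a $j$-subtree of $T$ that admits }\sigma\},\qquad\max\varnothing=0.$$
There are at most $|\mathcal A|2^K$ summands, which gives the bound on $r$. By induction on height, every summand is monotone under homomorphisms. This proves (1).

For (2), we prove a stronger claim by induction on height:

> If $T_0\to T_1\to T_2$ are $s$-trees with $r(T_1)=r(T_2)$, then there are $s$-trees $T_0'\to T_1'\to T_2'\to T_1'$ such that each $T_i'$ has the profile of $T_i$.

For leaves, take $T_i'=T_i$. Otherwise, let $I_i$ be the set of pairs $(j,\sigma)$ such that $T_i$ has a $j$-subtree with profile $\sigma$. Let $I=I_0\cup I_1\cup I_2$, and fix $(j,\sigma)\in I$.

All three trees map into $T_2$, so $r_{j,\sigma}(T_2)>0$. The summands are monotone and the sums are equal, so $r_{j,\sigma}(T_1)=r_{j,\sigma}(T_2)$. Choose a $j$-subtree $C_1$ of $T_1$ attaining this maximum. Choose $C_0\to C_1$ with profile $\sigma$, and a $j$-subtree $C_2$ of $T_2$ with $C_1\to C_2$. Then $C_2$ admits $\sigma$, so
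$$r(C_1)\le r(C_2)\le r_{j,\sigma}(T_2)-1=r(C_1).$$
The induction hypothesis gives trees $C_0^{j\sigma}\to C_1^{j\sigma}\to C_2^{j\sigma}\to C_1^{j\sigma}$ with the profiles of $C_0,C_1,C_2$.

Let $T_i'$ have the common root valuation and the $j$-subtrees $C_0^{j\sigma}$ for $(j,\sigma)\in I_i$. For $i=1,2$, add the $j$-subtrees $C_i^{j\sigma}$ for all $(j,\sigma)\in I$. The sets of profiles of $j$-subtrees are as in $T_i$. Every $C_i^{j\sigma}$ maps into both $C_1^{j\sigma}$ and $C_2^{j\sigma}$, which yields the required homomorphisms. Taking $T_0=T_1$ gives (2).

For (3), we define a formula $\mathsf{adm}_{s,\sigma}$ saying that an $s$-tree admits $\sigma$. For leaves it is a conjunction of literals or $\bot$. Otherwise it is the disjunction of
$$\mathsf{lit}(\sigma)\land\bigwedge_{j:\ sj\text{ alternating}}\ \bigwedge_{\sigma'\in Y_j}\widehat B_j\,\mathsf{adm}_{sj,\sigma'}$$
over all choices of nonempty sets $Y_j$, each of at most $K+1$ profiles, that yield $\sigma$. There are $2^{O(K^2)}$ choices.

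Next, $r_{j,\sigma}>m$ is defined by $\widehat B_j(\mathsf{adm}_{sj,\sigma}\land\theta)$, where $\theta$ defines $r\ge m$ on $sj$-trees. Adding the summands one at a time, with one formula for each value of each partial sum, has polynomial cost in the range of $r$ and the number of summands. Since $d\le K$, the total is $2^{O(K^2)}$. ∎

**Theorem 15 (Minimal synthesis).** *Every goal $\varphi$ has a privatized synthesizer with at most $n2^n+1$ events and size $2^{2^{O(n)}}$ that, if $\varphi$ resolves ties, is $k$-minimal for all $d\le k\le\infty$.*

*Proof.* Call an executable root $e$ *selected* if, among executable roots, it has the largest rank $r(\mathrm{tr}_dM_e)$ and is $\sqsubseteq$-maximal. Rank is monotone along $\sqsubseteq$, so a selected root exists whenever an executable one does. Selection is expressed by
$$\mathsf{pre}(e)\land\bigwedge_{f\text{ a root}}\Bigl(\mathsf{pre}(f)\to\Bigl(\bigwedge_m(\mathsf{rk}_m^f\to\mathsf{rk}_m^e)\land\bigl(\mathsf{inc}(e,f)\to\mathsf{inc}(f,e)\bigr)\Bigr)\Bigr).$$
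Make this the new precondition of each root $e$. Roots have no incoming arrows, so the results of selected roots are unchanged. By Lemmas 11, 12, and 14(3), we obtain a synthesizer of the stated size.

Assume that $\varphi$ resolves ties. Let $e$ be selected, and let $N$ be a solution with $M_e\preceq_kN$, where $k\ge d$. By Lemma 12, $N\preceq M_f$ for a root $f$ executable in $\mathcal C_\varphi$. Put $T_1=\mathrm{tr}_dM_e$ and $T_2=\mathrm{tr}_dM_f$. Then $T_1\to T_2$, and the ranks are equal by the choice of $e$.

Lemma 14(2) gives a tie $T_1',T_2'$. It is resolved, so $T_1'\sqcup T_2'\vDash\pi$ by Lemma 13(2). The formula $\pi$ is a Boolean combination of atoms and of formulas $B_j\theta\in\Sigma$ with $j\notin\mathsf{ta}(\theta)$. Hence $T_1\sqcup T_2\vDash\pi$ by Lemma 6(4). So $T_1\sqcup T_2$ is a retract of some $P\vDash\varphi$.

Compose the retraction with the two projections to obtain $g:P\to\mathrm{tr}_dM$. Lift it to $\tilde g:P\to\mathrm{tr}_dM_{e'}$. The restrictions of $\tilde g\iota$ to $T_1$ and $T_2$ show that $e\sqsubseteq e'$ and $f\sqsubseteq e'$. Since $e$ is $\sqsubseteq$-maximal, $f\sqsubseteq e$. Therefore $N\preceq M_f\preceq M_e$. ∎

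**Corollary 16.** *A goal has a minimal synthesizer if it is a conjunction of Boolean combinations of positive formulas and of formulas $B_j\theta$ or $\neg B_j\theta$ with $j\notin\mathsf{ta}(\theta)$.*

*Proof.* Let $T,T'$ be a tie. Since $T\to T\sqcup T'\to T$, the trees $T$ and $T\sqcup T'$ agree on positive formulas. The remaining conjuncts hold in $T\sqcup T'$ by Lemma 6(4). So $T\sqcup T'$ itself satisfies the goal. ∎

This covers DBI goals with disjunctions allowed anywhere, all Boolean combinations of DBI goals, and all goals of depth one. It also covers goals in the DBI normal form of [15] with any of their belief operators negated, since in that form no $B_j$ is nested directly inside a $B_j$.

## 4 The Role of Ties

We now show that a single unresolved tie defeats every finite action model. First we bound the size of such a tie.

**Lemma 17 (Small ties).** *If $\varphi$ has an unresolved tie, it has one with $2^{O(n^2)}$ nodes.*

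*Proof.* Let $g:T\to T'$ and $g':T'\to T$ be the homomorphisms of an unresolved tie. Choose $l\ge1$ such that $(g'g)^l$ is idempotent. Simultaneously replace $g$ by $g(g'g)^l$ and $g'$ by $(g'g)^{2l-1}g'$. Then $gg'g=g$ and $g'gg'=g'$. So the endomorphism $F=g\cup g'$ of $T\sqcup T'$ satisfies $F^3=F$.

Select nodes level by level, starting with the root. For each selected non-leaf $x$, each of the trees $T,T',T\sqcup T'$ containing $x$, and each $j$ for which $x$ has $j$-children, select in that tree:

- one $j$-child of $x$;
- a $j$-child falsifying $\theta$, for each $B_j\theta\in\Sigma$ that is false at $x$.

Then close the new level under $F$, which at most triples it. The parents of the added nodes are already selected, because $F$ commutes with taking parents. Each level is larger than the previous one by a factor $O(K)$, so $2^{O(n^2)}$ nodes are selected.

The selected parts of $T$ and $T'$ are belief trees, and $g,g'$ restrict to them. By induction on formulas, selection preserves the truth of all members of $\Sigma$ in each of the three trees. For a false $B_j\theta$ at a $j$-child, the witness is the one selected for its parent. So both parts satisfy $\varphi$ and their union falsifies $\pi$. By Lemma 13(2), they form an unresolved tie. ∎

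To replace the atom $q$ of Example 1, we need many incomparable trees. Define sets of *tags* by
$$D_0=\{0,1\}\times\{\varnothing\},\qquad D_{h+1}=\{0,1\}\times\{X\subseteq D_h:|X|=|D_h|/2\}.$$
For a tag $\delta=(\beta,X)$ and an agent $j$, define a tree $G_j(\delta)$. At its root, $p$ holds iff $\beta=1$, and no other atom holds. For each $i\ne j$, its $i$-subtrees are the trees $G_i(\delta')$ with $\delta'\in X$.

**Lemma 18 (Tags).** *We have $|D_h|\ge2\,\mathrm{tow}(h)$. If $\delta,\delta'\in D_h$ and $G_j(\delta)\to G_j(\delta')$, then $\delta=\delta'$.*

*Proof.* Both claims follow by induction on $h$. For the first, $t=|D_h|$ is even and $|D_{h+1}|=2\binom{t}{t/2}\ge2\cdot2^{t/2}$. For the second, a homomorphism from the tree of $(\beta,X)$ to that of $(\beta',X')$ forces $\beta=\beta'$ and $X\subseteq X'$, and these sets have equal size. ∎

**Theorem 19 (Tower lower bound).** *Suppose that $\varphi$ does not resolve ties, and let $d+2\le k<\infty$. The preconditions of every $k$-cautious synthesizer for $\varphi$, and hence of every $k$-minimal one, have at least $\mathrm{tow}(k-d-2)-O(n^2)$ distinct subformulas.*

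*Proof.* Take an unresolved tie $T,T'$ from Lemma 17. Let $W=T\sqcup T'$ have $L=2^{O(n^2)}$ leaves, and put $h=k-d-1$. Let $\Gamma$ be the set of subformulas of the preconditions of a $k$-cautious synthesizer. By Lemma 18, it suffices to show that $|D_h|\le L\,2^{|\Gamma|}$. Suppose not.

*Indistinguishable tags.* To *hang* a tag $\delta$ at a leaf that is an $i$-child, give that leaf $G_j(\delta)$ as its only $j$-subtree, for every $j\neq i$. The truth of a formula $B_j\theta$ at a node whose only $j$-subtree is $G_j(\delta)$ depends only on $\delta$. So each tag determines a subset of $\Gamma$, consisting of the formulas $B_j\theta$ that it makes true in this way.

By the pigeonhole principle, $L+1$ distinct tags in $D_h$ determine the same subset. Call them $\delta_0$ and $\delta_\ell$, where $\ell$ ranges over the leaves of $W$.

*Three models.* For $X\in\{T,T'\}$, obtain $X^0$ by hanging $\delta_0$ at every leaf, and $X^+$ by hanging $\delta_\ell$ at each leaf $\ell$. These are belief trees of height $k$. Put
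$$M^0=T^0\sqcup T'^0,\qquad M^1=M^0\sqcup T^+,\qquad M^2=M^0\sqcup T'^+ .$$
Every node of depth at most $d$ in these models is a copy of a node of $W$. We claim:

$(\ast)$ All copies of the same node of $W$ satisfy the same formulas of $\Gamma$.

This follows by induction on formulas. Consider $B_j\theta$ at a copy of $x$. If $x$ is a leaf of $W$ and not a $j$-child, use the choice of the tags. Otherwise, the $j$-successors of the copy are copies of the $j$-successors of $x$ in $W$, and each of the latter is represented.

The tree $T^0$ is a solution in $M^0$, so some designated event $e$ is executable in $M^0$. By $(\ast)$, it is executable in $M^1$ and $M^2$ as well.

*Caution forces $e$ to keep all of $T$.* The tree $N=T^0\sqcup T^+$ embeds into $M^1$. It satisfies $\varphi$, since $\mathrm{tr}_dN=T\sqcup T$ is bisimilar to $T$. From $T'\to T$ we get $T'^0\to T^0$, and hence $M^1\preceq N$. Caution now gives $M^1\preceq_kM^1_e$. By Lemma 6(3), there is a homomorphism $g:M^1\to\mathrm{tr}_kM^1_e$.

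Consider the endomorphism $\mathrm{pr}\circ g$ of $M^1$. By Lemma 18, it sends each node of depth $d$ to a node with the same tag. The tags in $T^+$ occur only once, so it fixes all nodes of depth $d$ in $T^+$. It therefore fixes their ancestors.

Thus, for the copy $x^+$ in $T^+$ of a node $x$ of $T$, the walk $g(x^+)$ ends in a pair $(x^+,e_x)$. The labeling $x\mapsto e_x$ sends the root to $e$ and $j$-edges to $Q_j$-arrows. By $(\ast)$, it satisfies $M^0,x\vDash\mathsf{pre}(e_x)$.

*Resolving the tie.* The same argument in $M^2$ gives such a labeling of $T'$. The two labelings agree at the root. Together they define a homomorphism $\iota:W\to\mathrm{tr}_dM^0_e$ with $\mathrm{pr}\circ\iota=\mathrm{id}$. Since $M^0_e$ is a solution, $\mathrm{tr}_dM_e^0$ is a belief tree satisfying $\varphi$. So the tie is resolved, a contradiction. ∎

The height of the tower is optimal up to an additive constant.

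**Theorem 20 (Tower upper bound).** *Let $\mathit{Prop}$ be finite. For every $\varphi$ there is a constant $c$ such that, for each finite $k$, there is a privatized $k$-minimal synthesizer of size at most $\mathrm{tow}(k+c)$.*

*Proof.* In $\mathcal C_\varphi$, select the executable roots whose results are $\preceq_k$-maximal among all results. By Lemma 12, these results are $k$-minimal solutions.

Up to equivalence there are finitely many positive formulas $\theta$ of depth at most $k$. The condition $M_e\preceq_kM_f$ is expressed by $\bigwedge_\theta(\theta^f\to\theta^e)$. So selection can be enforced by root preconditions of depth at most $k+d$.

Each such precondition is equivalent to a disjunction of the usual characteristic formulas of depth $k+d$ [4]. The number $t_l$ of characteristic formulas of depth $l$ satisfies $t_{l+1}\le2^{|\mathit{Prop}|+|\mathcal A|t_l}$, and each is built from those of depth $l-1$. This gives the bound. ∎

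**Corollary 21 (Dichotomy).** *A goal has a minimal synthesizer iff it resolves ties. In particular, $\gamma=B_a\neg B_b\neg p\lor B_a\neg B_bp$ has none, even when $\mathcal A=\{a,b\}$ and $\mathit{Prop}=\{p\}$.*

*Proof.* A minimal synthesizer is finite and is $k$-cautious for every $k$. Apply Theorems 15 and 19 and Example 8. ∎

Finally, we determine how hard it is to tell the two cases apart. We use the following result of Papadimitriou and Yannakakis [14]: it is NEXPTIME-complete to decide whether a graph on $\{0,1\}^m$, with adjacency given by a Boolean circuit, is 3-colorable.

**Theorem 22 (Complexity of the criterion).** *Let $\mathit{Prop}$ be infinite. Deciding whether a goal has a minimal synthesizer is coNEXPTIME-complete.*

*Proof.* To show that there is none, guess trees of the size given by Lemma 17, with homomorphisms in both directions. Check that both satisfy $\varphi$ and that their union falsifies $\pi$. This takes nondeterministic exponential time.

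For hardness, take a circuit with inputs $z_1,\dots,z_{2m}$, encoding two vertices. Use atoms for the inputs and gates, atoms $c_1,c_2,c_3$ for the color of the first vertex, and atoms $c_1',c_2',c_3'$ for that of the second. Let a propositional formula $\lambda$ say that the gates have their correct values, each vertex has exactly one color, equal vertices have equal colors, and adjacent vertices have different colors.

Let $i_1\dots i_{2m}=baba\dots ba$. Write $\Box_u^v$ for $B_{i_u}\cdots B_{i_v}$, which is empty if $u>v$. Put $\Box=\Box_1^{2m}$ and $\Diamond=\neg\Box\neg$. Define
$$\psi=\Box\lambda\land\bigwedge_{u=1}^{2m}\Box_1^{u-1}\bigl(\widehat B_{i_u}\Box_{u+1}^{2m}z_u\land\widehat B_{i_u}\Box_{u+1}^{2m}\neg z_u\bigr),$$
$$\chi_1=\bigwedge_{u\le m}(\Box z_u\lor\Box\neg z_u)\land\bigvee_{t\le3}(\Diamond c_t\land\Diamond\neg c_t).$$
Define $\chi_2$ likewise, with $u>m$ and the atoms $c_t'$. Let $\gamma'$ be $\gamma$ with $a$ and $b$ exchanged. The goal
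$$\varphi=(B_a\psi\land\gamma')\lor\widehat B_a(\chi_1\lor\chi_2)$$
is computable in polynomial time and has depth $d=2m+1$. Call the nodes with sequence $ai_1\dots i_{2m}$ *cells*. We show that $\varphi$ resolves ties iff the graph is not 3-colorable.

Suppose the graph has a proper coloring. Take the trees of Example 8, with $a$ and $b$ exchanged, extended to height $d$ by unique children with no true atoms. In both, replace the $a$-subtree of the root by the same tree, which satisfies $\psi$ and whose cells follow the coloring. This gives a tie.

Let its union be a retract of $P$. Then $P\nvDash\gamma'$, as in Example 8. All cells of $P$ follow the coloring, so $\chi_1$ and $\chi_2$ fail at every $a$-child of the root. Hence $P\nvDash\varphi$, and the tie is unresolved.

Suppose the graph has no proper coloring, and let $T,T'$ be any tie. If $T\vDash\widehat B_a(\chi_1\lor\chi_2)$, then $T\sqcup T'\vDash\varphi$ by Lemma 6(4). Otherwise some $a$-child $x$ of the root of $T$ satisfies $\psi$, so every pair of vertices occurs in a cell below $x$.

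Two of these cells must have the same first vertex with different first colors, or the same second vertex with different second colors. Otherwise the cells would define two colorings, and $\lambda$ would make them equal and proper.

Copy the subtree at $x$. In the copy, consider the nodes whose sequence is a prefix of $ai_1\dots i_{2m}$. Delete those that are not on the branches to the two cells, together with their descendants. Attach what remains to the root of $T\sqcup T'$ as a new $a$-subtree. Its only cells are the chosen two, so it satisfies $\chi_1\lor\chi_2$. The resulting belief tree satisfies $\varphi$ and has $T\sqcup T'$ as a retract. ∎

## 5 Conclusions

We studied consistent update synthesis on finite KD45 models with at least two agents, measuring change by new positive beliefs. In this setting:

(i) the goals that admit minimal synthesis are exactly those that resolve ties;

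(ii) a single privatized construction, of doubly exponential size, is minimal whenever any finite action model is;

(iii) for every other goal, minimality up to depth $k$ costs a tower of height $k-O(1)$, which is tight over finitely many atoms;

(iv) with an unbounded supply of atoms, the boundary is coNEXPTIME-complete to decide.

Thus each of the two extensions of DBI goals proposed in [15] can be carried out, but their unrestricted combination cannot. Other readings of minimal change are possible, and the lower bound applies to those that imply caution.

*Future work.* We do not know whether the doubly exponential size in Theorem 15 is necessary. We have also not treated goals with common belief, for which trees of bounded height no longer suffice.
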